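\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand*{\QEDA}{\null\nobreak\hfill\ensuremath{\blacksquare}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Stability of Finite Receding Horizon Control with Complementary Terminal Costs: A Sharp Threshold for Linear Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A terminal cost is called complementary if it satisfies the reverse of the decrease condition of classical Model Predictive Control (MPC) theory. This paper determines how much of the cost-to-go such a terminal cost must cover. Consider stabilisable, unconstrained, linear time-invariant systems of order $n$ with positive definite quadratic costs. We prove that covering a fraction $\theta$ guarantees stability of standard MPC on all such systems if and only if $\theta\ge\cos^2(\pi/4n)$, whatever the horizon. More precisely, let $\theta_i$ be the eigenvalues of the terminal weight relative to the Riccati solution. Every horizon is stabilising if $\sum_i\arccos\sqrt{\theta_i}\le\pi/4$, and any distinct values in $(0,1)$ with a larger sum occur in an unstable example. The proof uses a new Lyapunov function built from the matrix geometric mean of the covered and uncovered parts of the cost-to-go. Below the threshold it also treats time-varying systems and bounds the closed-loop cost uniformly in the horizon. Consequences include linear matrix inequality tests that allow zero or negative terminal costs, and local stability of smooth nonlinear constrained MPC.
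\end{abstract}

\section{Introduction}

Optimisation over a finite horizon does not by itself make Receding Horizon Control, or Model Predictive Control (MPC), stabilising. For a system $x^+=f(x,u)$ with stage cost $l$, the standard remedy is a terminal cost $V_f$ whose One-Step Value Function (OSVF) satisfies
\begin{equation}\label{classical}
m(x)\coloneqq\min_u\left\{l(x,u)+V_f(f(x,u))-V_f(x)\right\}\le0 .
\end{equation}
Such a terminal cost covers the whole cost-to-go, and under the usual assumptions it stabilises for every horizon \cite{mayne,bitmead}. Chen and Yan \cite{chenyan} asked what happens when the inequality is reversed,
\begin{equation}\label{compl}
m(x)\ge0\quad\text{for all }x.
\end{equation}
We call these terminal costs \emph{complementary}. For $l\ge0$ they include the zero terminal cost, all its value iterates, and the lower bounds computed in approximate dynamic programming from the Bellman inequality \cite{wang}. The stability result of \cite{chenyan} assumes that $m$ is a control Lyapunov function (CLF). It concerns a modified algorithm, whose terminal constraint contracts to the origin.

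This leaves the question of \emph{when a complementary terminal cost stabilises the standard, unmodified algorithm}. We give a sharp answer for unconstrained linear systems with positive definite quadratic costs. Let $P$ be the terminal weight, $P_\infty$ the Riccati solution, and $\theta_1,\dots,\theta_n$ the eigenvalues of $P_\infty^{-1}P$. The main result is that (\ref{compl}), together with
\begin{equation}\label{criterion}
\sum_{i=1}^n\arccos\sqrt{\theta_i}\le\frac{\pi}{4},
\end{equation}
implies stability for every horizon. Conversely, any distinct $\theta_i\in(0,1)$ violating (\ref{criterion}) occur in a problem that is unstable for all horizons up to a prescribed length, even with $m$ a CLF. The fraction of the cost-to-go that must be covered is therefore exactly $\cos^2(\pi/4n)$. This is $50\%$ for first order systems, and about $85\%$ and $93\%$ for orders two and three. Condition (\ref{compl}) is essential: without it no fraction below one suffices, already for $n=2$.

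Stability without (\ref{classical}) has been studied extensively. It holds for sufficiently long horizons \cite{grimm,gpsw}, also for certain indefinite costs \cite{zanon}. It also holds when the terminal cost is sufficiently accurate \cite{kohler,granzotto,shi}. In these results the required horizon or accuracy depends on constants of the plant, typically a bound $\gamma$ on the ratio of cost-to-go to stage cost. For example, \cite[Theorem 5]{kohler} gives stability for all horizons if the relative violation of (\ref{classical}) is below roughly $1/\gamma$. That margin vanishes under fast sampling or small state weights, even for $n=1$. No such constant appears in (\ref{criterion}). For $n=1$ the value $1/2$ matches the classical downward gain margin of the continuous-time linear quadratic regulator \cite{safonov}.

The proof rests on two ideas. The first is to split the cost-to-go into the part $D$ that the optimisation covers and the part $E$ that it misses, and to use
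\[
D+E+\lambda\,D\gm E
\]
as a Lyapunov matrix, where $\gm$ is the matrix geometric mean. The second is that both halves of a Riccati step change $D\gm E$ through an entrywise product with one matrix, $[\cot(\phi_i+\phi_j)]$, where $\cos^2\phi_i=\theta_i$. For distinct angles, this matrix is positive semidefinite exactly when (\ref{criterion}) holds. Beyond that point the same matrix generates the unstable examples.

Several tools are classical. The cotangent matrix is a Loewner matrix \cite{loewner} of the function $\sqrt{t(1-t)}$, and the identity used to factor it is a trigonometric case of a determinant of Frobenius \cite{frobenius}. The numbers $\tan\phi_i$ play the role of the LQG characteristic values of \cite{js}, whose balanced coordinates we borrow. Sums of the corresponding angles also arise in $\nu$-gap model reduction \cite{vinnicombe}. We have not found the criterion, its converse or the Lyapunov function in the literature.

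Section \ref{sec2} defines the coverage angle and reduces MPC to a one-step problem. Section \ref{sec3} proves stability and a cost bound for time-varying systems. Section \ref{sec4} establishes the exact threshold and derives design conditions. Examples and conclusions follow in Sections \ref{sec5} and \ref{sec6}.

Notation. For a symmetric matrix $X$, $|x|_X^2\coloneqq x^TXx$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, $\circ$ is the entrywise product, and $\one$ is the vector of ones. We write $\pi/4n$ for $\pi/(4n)$.

\section{Coverage angle and equivalent MPC problems}\label{sec2}

Consider the system and cost function
\begin{align}
x_{k+1}&=A_kx_k+B_ku_k,\qquad x_k\in\mathbb{R}^n,\quad k\ge0,\label{sys}\\
J_k(x_k,\mathbf u)&=\sum_{i=0}^{N-1}l_{k+i}(x_{k+i|k},u_{k+i|k})+|x_{k+N|k}|^2_{P_{k+N}},\label{cost}
\end{align}
where $N\ge1$ and the predictions follow (\ref{sys}) from $x_{k|k}=x_k$. The number of inputs is arbitrary.
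\begin{description}
\item[(A1)] $l_k(x,u)=|x|^2_{Q_k}+2x^TS_ku+|u|^2_{R_k}$ is non-negative, and $R_k\succ0$.
\end{description}
For $X\succeq0$ define the Riccati map by
\[
|x|^2_{\Ric_k(X)}=\min_u\left\{l_k(x,u)+|A_kx+B_ku|_X^2\right\}.
\]
It preserves the order $\preceq$. We compare the terminal weight $P_k$, which satisfies (\ref{compl}), with a reference weight $\bar P_k$, which satisfies (\ref{classical}).
\begin{description}
\item[(A2)] For all $k$, $\;0\prec P_k\preceq\bar P_k$, $\;P_k\preceq\Ric_k(P_{k+1})$ and $\;\Ric_k(\bar P_{k+1})\preceq\bar P_k$.
\end{description}
The reference weight is used only in the analysis. It may be the exact cost-to-go, but need not be.

For $0\prec P\preceq\bar P$, the eigenvalues $\theta_i\in(0,1]$ of $\bar P^{-1}P$, listed with multiplicity, are called the \emph{coverage ratios}. The \emph{coverage angle} is
\begin{equation}\label{angle}
\Phi(P,\bar P)\coloneqq\sum_{i=1}^n\phi_i,\qquad\phi_i\coloneqq\arccos\sqrt{\theta_i}.
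\end{equation}
If $P=D$ and $\bar P=D+E$, then $\tan^2\phi_i$ are the eigenvalues of $D^{-1}E$. By the min-max principle, the angle does not increase when $D$ increases or $E$ decreases.
\begin{description}
\item[(A3)] There is $\Phi_0<\pi/4$ such that $\Phi(P_k,\bar P_k)\le\Phi_0$ for all $k$.
\end{description}

Two reformulations will be used. The first removes the horizon. Put
\begin{equation}\label{X}
X_k\coloneqq\Ric_k\Ric_{k+1}\cdots\Ric_{k+N-2}(P_{k+N-1}),
\end{equation}
with $X_k=P_k$ if $N=1$. By dynamic programming, the first optimal input for (\ref{cost}) is the unique minimiser of $l_k(x_k,u)+|A_kx_k+B_ku|^2_{X_{k+1}}$. Since the Riccati maps preserve order, \textbf{(A2)} and \textbf{(A3)} give
\begin{equation}\label{inherit}
P_k\preceq X_k\preceq\bar P_k,\qquad X_k\preceq\Ric_k(X_{k+1}),\qquad\Phi(X_k,\bar P_k)\le\Phi_0 .
\end{equation}

The second is the rotation of the cost, as in \cite{chenyan}. For time-invariant data and a symmetric matrix $Y$, let
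\begin{equation}\label{rot}
\ell_Y(x,u)\coloneqq l(x,u)+|Ax+Bu|_Y^2-|x|_Y^2 .
\end{equation}
Replacing $(l,P)$ by $(\ell_Y,P-Y)$ subtracts $|x_k|_Y^2$ from (\ref{cost}). It changes neither the controller nor the OSVF, and it shifts the solutions of the Riccati equation by $-Y$. Condition (\ref{compl}) reads $\ell_P\ge0$.

\section{MPC algorithm and stability}\label{sec3}

\subsection{Standard MPC and a new Lyapunov function}

The algorithm is the conventional one, with no terminal constraint.

\textbf{Algorithm:}
\begin{description}
\item[Step 1] (Offline) Choose the costs and any horizon $N\ge1$. Set $k=0$.
\item[Step 2] (Online) Measure $x_k$, minimise (\ref{cost}), and apply the first optimal input $u_k$.
\item[Step 3] Increase $k$ by one and return to Step 2.
\end{description}

The geometric mean of $D\succ0$ and $E\succeq0$ is
\[
D\gm E\coloneqq D^{1/2}\left(D^{-1/2}ED^{-1/2}\right)^{1/2}D^{1/2}.
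\]
It is the unique solution $H\succeq0$ of $HD^{-1}H=E$, so it transforms as a quadratic form under changes of coordinates. It is also the largest symmetric $H$ with $\left[\begin{smallmatrix}D&H\\H&E\end{smallmatrix}\right]\succeq0$; see \cite[Chapter 4]{bhatia}. Applying the congruence $\diag(F,F)$ to this block matrix shows that, for any square $F$,
\begin{equation}\label{transformer}
F^TDF\preceq D',\quad F^TEF\preceq E',\quad D'\succ0
\quad\Longrightarrow\quad F^T(D\gm E)F\preceq D'\gm E'.
\end{equation}
Define the constants
\begin{equation}\label{lambda}
\lambda\coloneqq\tan2\Phi_0-2\Phi_0,\qquad\kappa\coloneqq1+\tfrac12\lambda\sin2\Phi_0 .
\end{equation}
The following theorem is proved in the next two subsections.

\begin{thm}\label{t1}
Suppose that \textbf{(A1)}--\textbf{(A3)} hold. For any horizon $N\ge1$, let
\[
W_k\coloneqq\bar P_k+\lambda\,X_k\gm(\bar P_k-X_k).
\]
Then $\bar P_k\preceq W_k\preceq\kappa\bar P_k$, and the closed loop satisfies
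\begin{equation}\label{decrease}
|x_{k+1}|^2_{W_{k+1}}+l_k(x_k,u_k)\le|x_k|^2_{W_k},
\qquad\sum_{k=0}^\infty l_k(x_k,u_k)\le\kappa|x_0|^2_{\bar P_0}.
\end{equation}
If also $l_k(x,u)\ge\alpha|x|^2$ and $\bar P_k\preceq\beta I$ for constants $\alpha,\beta>0$, then the closed loop is uniformly exponentially stable, with constants independent of $N$.
\end{thm}

\subsection{Monotonicity of the geometric mean}

Two lemmas are needed. Lemma \ref{l1} is the source of the number $\pi/4$, and Lemma \ref{l2} turns it into two inequalities for the geometric mean.

For $\phi_1,\dots,\phi_n\in(0,\pi/2)$ with sum $\Phi$, let $\mu_i=\tan\phi_i$, $\Delta=\diag(\mu_i)$ and
\begin{equation}\label{C}
C_{ij}\coloneqq\cot(\phi_i+\phi_j)=\frac{1-\mu_i\mu_j}{\mu_i+\mu_j},
\qquad\text{so that}\qquad\Delta C+C\Delta=\one\one^T-\mu\mu^T.
\end{equation}

\begin{lem}\label{l1}
(a) If $\Phi\le\Phi_0<\pi/4$, then $C\succeq0$ and $\lambda C\succeq\mu\mu^T$.

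(b) If $\Phi>\pi/4$ and the $\phi_i$ are distinct, then $C$ has a negative eigenvalue.
\end{lem}

\textit{Proof.} By continuity we may take the angles distinct in (a) as well. For $0<\tau<\pi$ and $s,t\in(0,\pi/2)$, put
\[
c_\tau(s,t)=\cot(s+t)-\cot\tau=\frac{\sin(\tau-s-t)}{\sin\tau\,\sin(s+t)} .
\]
For $0<2a<\tau$ we have
\begin{equation}\label{frob}
c_\tau(s,t)-\frac{c_\tau(s,a)\,c_\tau(a,t)}{c_\tau(a,a)}
=\frac{\sin(s-a)}{\sin(s+a)}\;c_{\tau-2a}(s,t)\;\frac{\sin(t-a)}{\sin(t+a)} .
\end{equation}
Indeed, after clearing denominators and writing products of two sines as differences of cosines, (\ref{frob}) becomes the identity
\[
(z_2-z_4)(z_1-z_3)-(z_1-z_4)(z_2-z_3)=(z_3-z_4)(z_1-z_2).
\]
Here $z_1,z_2,z_3,z_4$ are the cosines of $s-t$, $s+t-2a$, $s+t+2a$ and $2\tau-s-t-2a$.

Now apply symmetric Gaussian elimination to
\[
C_\tau\coloneqq[c_\tau(\phi_i,\phi_j)]=C-(\cot\tau)\one\one^T,
\]
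and put $\tau_j=\tau-2(\phi_1+\dots+\phi_j)$. By (\ref{frob}) and induction, as long as $\tau_{j-1}>0$, the $j$th pivot is a positive multiple of $\cot2\phi_j-\cot\tau_{j-1}$. Since $\cot$ decreases on $(0,\pi)$, this pivot has the sign of $\tau_j$.

(a) All pivots are positive when $2\Phi<\tau<\pi$. Taking $\tau=\pi/2$ gives $C\succ0$. Letting $\tau\downarrow2\Phi$ gives $C\succeq(\cot2\Phi)\one\one^T$, that is, $\one^TC^{-1}\one\le\tan2\Phi$. Multiply the last identity in (\ref{C}) by $C^{-1}$ and take the trace. This yields
\[
\mu^TC^{-1}\mu=\one^TC^{-1}\one-2\sum_i\tan\phi_i\le\tan2\Phi-2\Phi\le\lambda .
\]
Hence $\lambda C\succeq\mu\mu^T$.

(b) Choose $\tau$ with $\pi/2<\tau<\min\{2\Phi,\pi\}$ such that no $\tau_j$ is zero. The first negative $\tau_j$ gives a negative pivot, so $C_\tau$ is not positive semidefinite. As $\cot\tau<0$, we have $C\preceq C_\tau$, and the claim follows. \QEDA

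\begin{lem}\label{l2}
Let $D,E\succ0$ and $\Phi(D,D+E)\le\Phi_0<\pi/4$.

(a) If $0\preceq M\preceq E$, then $(D+M)\gm(E-M)\preceq D\gm E$.

(b) If $0\preceq G\prec D^{-1}$, $\tilde D=(D^{-1}-G)^{-1}$ and $\tilde E=(E^{-1}+G)^{-1}$, then
\[
E+\lambda\,D\gm E\preceq\tilde E+\lambda\,\tilde D\gm\tilde E .
\]
\end{lem}

\textit{Proof.} For $0\le t<1$ consider the paths
\[
\text{(a)}\ \ D_t=D+tM,\ \ E_t=E-tM;\qquad
\text{(b)}\ \ D_t^{-1}=D^{-1}-tG,\ \ E_t^{-1}=E^{-1}+tG .
\]
On each path both matrices are positive definite, $D_t$ is non-decreasing and $E_t$ is non-increasing. Thus $\Phi(D_t,D_t+E_t)\le\Phi_0$, and $H_t=D_t\gm E_t$ is differentiable.

Fix $t$, and let $\mu$, $\Delta$ and $C$ be formed from the angles at this $t$. By simultaneous diagonalisation and scaling, choose coordinates in which $E_t=\Delta$ and $D_t=\Delta^{-1}$. Then $H_t=I$. The paths keep their form, with $M$ and $G$ replaced by congruent matrices. Differentiating $HD^{-1}H=E$ at $t$ gives
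\[
\dot H\Delta+\Delta\dot H=\dot E-\frac{d}{dt}\left(D_t^{-1}\right).
\]

On path (a) the right side is $-M+\Delta M\Delta$, so $\dot H=-C\circ M$. An entrywise product of positive semidefinite matrices is positive semidefinite. Lemma \ref{l1}(a) therefore gives $\dot H\preceq0$.

On path (b) we have $\dot E=-\Delta G\Delta$, and the right side is $G-\Delta G\Delta$. Hence $\dot H=C\circ G$, and by Lemma \ref{l1}(a) again,
\[
\dot E+\lambda\dot H=(\lambda C-\mu\mu^T)\circ G\succeq0 .
\]

Neither sign depends on the coordinates. Integrating in $t$ and using continuity at $t=1$ proves both parts. \QEDA

\subsection{Exponential stability}

\textit{Proof of Theorem \ref{t1}.} Choose coordinates in which $\bar P_k=I$ and $X_k=\diag(\cos^2\phi_i)$. Then $X_k\gm(\bar P_k-X_k)=\diag(\frac12\sin2\phi_i)$. Each $\phi_i$ is at most $\Phi_0$ by (\ref{inherit}), which gives the bounds on $W_k$.

To prove the decrease, fix $k$, drop it from the system and cost data, and write
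\[
D=X_k,\quad E=\bar P_k-X_k,\quad D_+=X_{k+1},\quad E_+=\bar P_{k+1}-X_{k+1}.
\]
We may assume $E,E_+\succ0$. Indeed, since $l\ge0$, the inequality $\Ric(\bar P_{k+1})\preceq\bar P_k$ survives multiplication of both reference weights by $1+\eta$. One can then enlarge $\Phi_0$ to cover the two new angles and let $\eta\downarrow0$ at the end.

Let $u=Kx$ be the MPC law at time $k$, and set
\[
F=A+BK,\quad\hat R=R+B^TD_+B,\quad G=B\hat R^{-1}B^T,\quad M=\Ric(D_+)-D .
\]
By (\ref{inherit}), $M\succeq0$. Completing the square gives, for all $x$ and $v$,
\begin{equation}\label{square}
l(x,Kx+v)+|Fx+Bv|^2_{D_+}=|x|^2_{D+M}+|v|^2_{\hat R}.
\end{equation}

We draw two consequences from (\ref{square}). First add $|Fx+Bv|^2_{E_+}$ to both sides and minimise over $v$. The left side becomes $|x|^2_{\Ric(\bar P_{k+1})}\le|x|^2_{D+E}$. Hence
\begin{equation}\label{Eineq}
F^T\tilde EF\preceq E-M,\qquad\tilde E\coloneqq(E_+^{-1}+G)^{-1}.
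\end{equation}
In particular $M\preceq E$. Next, $l\ge0$ gives $|Fx+Bv|^2_{D_+}-|v|^2_{\hat R}\le|x|^2_{D+M}$. Maximising over $v$ yields
\begin{equation}\label{Dineq}
F^T\tilde DF\preceq D+M,\qquad\tilde D\coloneqq D_++D_+BR^{-1}B^TD_+ .
\end{equation}
The matrix inversion lemma shows that $\tilde D^{-1}=D_+^{-1}-G$, so $G\prec D_+^{-1}$.

Now apply Lemma \ref{l2}(b), then (\ref{transformer}) with (\ref{Eineq}) and (\ref{Dineq}), and finally Lemma \ref{l2}(a):
\begin{align*}
F^T\left(E_++\lambda\,D_+\gm E_+\right)F
&\preceq F^T\left(\tilde E+\lambda\,\tilde D\gm\tilde E\right)F\\
&\preceq E-M+\lambda\,(D+M)\gm(E-M)\\
&\preceq E-M+\lambda\,D\gm E .
\end{align*}
Evaluate this at $x=x_k$ and add (\ref{square}) with $v=0$. The terms in $M$ cancel, and the first inequality of (\ref{decrease}) results. Summing over $k$ gives the second.

Under the additional assumptions, $\alpha I\preceq\Ric_k(\bar P_{k+1})\preceq W_k\preceq\kappa\beta I$. Therefore
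\[
|x_k|^2\le\frac{\kappa\beta}{\alpha}\left(1-\frac{\alpha}{\kappa\beta}\right)^{k-j}|x_j|^2,\qquad k\ge j\ge0,
\]
which proves the theorem. \QEDA

\begin{rem}
The classical proof needs $M\preceq0$, and its relaxations need $M$ to be small compared with the stage cost. Here $M$ may be much larger than the stage cost, so the optimal value function may increase along the closed loop. It is the sign $M\succeq0$ that is used, in Lemma \ref{l2}(a).
\end{rem}

\begin{rem}
If $\bar P_k$ is the optimal cost-to-go, then $\kappa$ bounds the ratio of the MPC cost to the optimal cost. For $\Phi_0=\pi/8$ the loss is below $8\%$, for every system and horizon. As $\Phi_0\to0$, $\kappa=1+\frac83\Phi_0^4+O(\Phi_0^6)$.
\end{rem}

\section{Exact threshold and terminal cost calculation}\label{sec4}

Call a problem \emph{regular} if its data are time-invariant, $(A,B)$ is stabilisable, $l$ is a positive definite quadratic form, and $P\succ0$ is complementary. The equation $\Ric(X)=X$ then has a unique positive semidefinite solution $P_\infty$. The iterates $\Ric^j(P)$ increase to it, so $P\preceq P_\infty$. Coverage ratios are taken relative to $P_\infty$.

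\begin{thm}\label{t2}
(a) In a regular problem with $\Phi(P,P_\infty)\le\pi/4$, MPC is exponentially stabilising for every horizon.

(b) Let $\theta_1,\dots,\theta_n\in(0,1)$ be distinct, with $\sum_i\arccos\sqrt{\theta_i}>\pi/4$, and let $N_0\ge1$. There is a single-input regular problem of order $n$, with exactly these coverage ratios and a positive definite OSVF, whose closed loop is unstable for every $N\le N_0$. There is also such a problem with $n$ inputs in which the OSVF is a CLF.

(c) Fix $n,N\ge1$ and $\theta\in(0,1)$. MPC with horizon $N$ is stabilising in all regular problems of order $n$ with $P\succeq\theta P_\infty$ if and only if $\theta\ge\cos^2(\pi/4n)$.
\end{thm}

\textit{Proof.} (a) Rotate the cost with $Y=-\eta P$, where $\eta>0$ is so small that $\ell_Y$ is positive definite. The covered part becomes $(1+\eta)P$, and the uncovered part $P_\infty-P$ is unchanged. Every non-zero angle strictly decreases, so the new coverage angle is below $\pi/4$. Theorem \ref{t1} applies.

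(b) Form $\mu$, $\Delta$ and $C$ from $\phi_i=\arccos\sqrt{\theta_i}$, and put $E=\Delta$, $D=\Delta^{-1}$. By Lemma \ref{l1}(b), there is $\delta>0$ such that the symmetric matrix
\[
F\coloneqq-C-\delta I
\]
has a positive eigenvalue. Let $G=\Gamma\Gamma^T=\one\one^T+\eta I$. For one input take $\eta=0$ and $\Gamma=\one$. For $n$ inputs take $\eta>0$ and $\Gamma=G^{1/2}$. Identity (\ref{C}) gives
\[
EC+CE=\one\one^T-E\one\one^TE,\qquad DC+CD=D\one\one^TD-\one\one^T.
\]
Consequently
\begin{align*}
M&\coloneqq EGE-EF-FE=\one\one^T+2\delta E+\eta E^2,\\
Z&\coloneqq M-DF-FD-DGD=2\delta(D+E)+\eta(E^2-D^2).
\end{align*}
Fix $\eta$ small enough that both are positive definite.

For small $h>0$, define the system and stage cost by
\[
\xi=\left(I-\tfrac h2F\right)^{-1}\left(x+\tfrac h2\Gamma u\right),\qquad
x^+=x+h(F\xi+\Gamma u),\qquad
l=h\left(|\xi|_Z^2+|u-\Gamma^TD\xi|^2\right).
\]
The form $l$ is positive definite in $(x,u)$. Since $x+x^+=2\xi$, every symmetric $Y$ satisfies
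\[
|x^+|_Y^2-|x|_Y^2=2h\,\xi^TY(F\xi+\Gamma u).
\]
Substituting the definitions of $Z$ and $M$ into (\ref{rot}) gives
\begin{equation}\label{two}
\ell_D=h\left(|\xi|_M^2+|u|^2\right),\qquad\ell_{D+E}=h\,|u+\Gamma^TE\xi|^2 .
\end{equation}

Take $P=D$. By the first identity, $P$ is complementary and its OSVF is positive definite. For small $h$, the equation $u=-\Gamma^TE\xi$ determines a linear feedback. By the second identity, $D+E$ solves the Riccati equation and is a strict Lyapunov matrix for this feedback. The problem is therefore regular, with $P_\infty=D+E$. Its coverage ratios are $1/(1+\mu_i^2)=\theta_i$. With $n$ inputs, $B=h(I-\frac h2F)^{-1}\Gamma$ is invertible. Every state can then be sent to zero in one step, so the OSVF is a CLF.

By (\ref{two}), MPC minimises $\sum_{i<N}(|\xi_i|_M^2+|u_i|^2)$. This is a quadratic form in $(x,\mathbf u)$ whose coefficients are continuous at $h=0$, where it equals $N|x|_M^2+\sum_i|u_i|^2$. Hence the MPC gain tends to zero as $h\to0$, and the closed-loop matrix $A_N$ satisfies
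\[
(A_N-I)/h\to F .
\]
For small $h$, each of $A_1,\dots,A_{N_0}$ therefore has an eigenvalue with real part greater than one.

(c) If $\theta\ge\cos^2(\pi/4n)$, each angle is at most $\pi/4n$ and (a) applies. Otherwise, apply (b) with $N_0=N$ and distinct ratios strictly between $\theta$ and $\cos^2(\pi/4n)$. \QEDA

\begin{rem}
The cross term in these examples can be removed by the substitution $u=\tilde u-R^{-1}S^Tx$, which leaves the closed loop unchanged. Part (b) shows that the contractive terminal constraint of \cite{chenyan} cannot simply be omitted. It is a worst-case statement, and an individual system may be stable although (\ref{criterion}) fails. Lists with repeated ratios are not covered by (b). However, every such list violating (\ref{criterion}) is a limit of lists that are covered.
\end{rem}

The first consequence is a design condition in which the stage and terminal costs may be indefinite. It consists of linear matrix inequalities in $(P,Y)$, whereas the condition in \cite{chenyan} is bilinear.

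\begin{cor}\label{c1}
Let $(A,B)$ be stabilisable, and let $l$ be a quadratic form such that $\ell_Y$ is positive definite for some $Y$. Then the stabilising Riccati solution $P_\infty$ exists. If
\[
\ell_P\ge0,\qquad P-Y\succeq\cos^2(\pi/4n)\,(P_\infty-Y),
\]
then MPC with terminal weight $P$ is well defined and exponentially stabilising for every horizon.
\end{cor}

\textit{Proof.} The Riccati equation for $\ell_Y$ has a positive definite stabilising solution, which is $P_\infty-Y$. Apply Theorem \ref{t2}(c) to the regular problem $(\ell_Y,P-Y)$. \QEDA

A weight that covers too little can be improved by Riccati steps, that is, by a longer horizon.

\begin{cor}\label{c2}
Consider (\ref{sys}) under \textbf{(A1)}, with $l_k(x,u)\ge\alpha|x|^2$ for some $\alpha>0$. Let $\bar P_k=\Ric_k(\bar P_{k+1})\succeq0$ be a bounded sequence, and suppose that $|x|^2_{\bar P_k}\le\gamma\,l_k(x,u)$ for all $k,x,u$, where $\gamma>1$. Then MPC with zero terminal cost is uniformly exponentially stabilising whenever
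\[
N\ge1+\gamma\ln(2n^2).
\]
\end{cor}

\textit{Proof.} We argue as in relaxed dynamic programming \cite{lincoln}. For $0\le\theta\le1$, splitting $l_k=\theta l_k+(1-\theta)l_k$ gives
\[
\Ric_k(\theta\bar P_{k+1})\succeq\left(\theta+(1-\theta)/\gamma\right)\bar P_k .
\]
The matrices (\ref{X}) with $P_k=0$ therefore satisfy $(1-\varepsilon)\bar P_k\preceq X_k\preceq\bar P_k$, where
\[
\varepsilon=(1-1/\gamma)^{N-1}<\frac{1}{2n^2}\le\sin^2(\pi/4n).
\]
The last step uses concavity of the sine. They also satisfy $X_k\preceq\Ric_k(X_{k+1})$. Apply Theorem \ref{t1} with horizon one and terminal weights $X_k$. \QEDA

For fixed order this horizon is linear in $\gamma$. The corresponding estimate for general nonlinear systems grows like $\gamma\ln\gamma$ \cite{gpsw}. We do not claim that the dependence on $n$ in Corollary \ref{c2} is optimal.

\begin{cor}\label{c3}
Consider MPC for $x^+=f(x,u)$ with fixed closed state, input and terminal constraint sets, each containing the origin in its interior. Let $f$, $l$ and $V_f$ be $C^2$ and vanish at the origin, with $V_f\ge0$ and $l\ge\alpha(|x|^2+|u|^2)$ for some $\alpha>0$. Form a linear quadratic problem from the linear part of $f$ and the quadratic parts of $l$ and $V_f$, the latter being $|x|_P^2$. Suppose that, for some $j\ge0$, it satisfies the hypotheses of Theorem \ref{t2}(a) with terminal weight $\Ric^j(P)$. Then the origin is locally exponentially stable for each $N>j$.
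\end{cor}

\textit{Proof.} Fix $N>j$. For small $x$, the zero input sequence is feasible, and its cost tends to zero with $x$. The lower bound on $l$ shows that minimisers exist and that all of them tend to zero with $x$. The constraints are then inactive, so $\nabla_{\mathbf u}J=0$.

The gradients of $l$ and $V_f$ vanish at the origin. The Hessian of $J$ there is thus that of the linear quadratic problem, and it is positive definite in $\mathbf u$. By the implicit function theorem, the MPC law is $C^1$ near zero, and its derivative at zero is the linear quadratic MPC gain. This is also the gain for horizon $N-j$ and terminal weight $\Ric^j(P)$. By Theorem \ref{t2}(a), the linearised closed loop is exponentially stable, which gives the claim. \QEDA

\section{Illustrative examples}\label{sec5}

\subsection{A first order example}

Let $x^+=ax+u$ with $a\ne0$, $l=qx^2+u^2$ and $V_f=px^2$. For $q>-(|a|-1)^2$, the Riccati equation
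\[
p^2+(1-q-a^2)p-q=0
\]
has roots $-1<p_-<p_+$. The form $\ell_p$ is positive definite exactly when $p_-<p<p_+$, which is the design space of \cite{chenyan}. Letting $Y\downarrow p_-$ in Corollary \ref{c1} shows that standard MPC is stable for every horizon on the upper half of this interval,
\[
\tfrac12(q+a^2-1)<p\le p_+ .
\]
For $a=1/2$ and $q=1/4$ the lower limit is $-1/4$, so zero and negative terminal costs are included.

For comparison, when $N=1$ the closed-loop pole is $a/(1+p)$, and the exact lower limit is $|a|-1$. The two limits differ by $\frac12\left(q+(|a|-1)^2\right)$, which tends to zero at the bottom of the design space.

\subsection{Why the assumptions are needed}

\emph{The complementary condition.} Fix $0<\varepsilon<1$, put $\delta=\varepsilon/16$, and take
\[
A=\begin{bmatrix}1-\delta^2&0\\0&0\end{bmatrix},\quad
B=\frac12\begin{bmatrix}\delta\\1\end{bmatrix},\quad
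l=|x|^2+u^2-|Ax+Bu|^2,\quad
P=I-\frac\varepsilon2\one\one^T.
\]
Since $B^T(I-AA^T)^{-1}B\le1/2$, the matrix $[A\ B]$ is a strict contraction. Thus $l$ is positive definite, $P_\infty=I$, and the coverage ratios are $1$ and $1-\varepsilon$. For $N=1$ the controller is
\[
u=\frac{\varepsilon(1+\delta)(1-\delta^2)/4}{1-\varepsilon(1+\delta)^2/8}\,x_1 .
\]
The first state is multiplied at each step by at least $(1-\delta^2)(1+2\delta^2)>1$. Without (\ref{compl}), an arbitrarily small coverage angle is therefore compatible with instability.

\emph{Quadratic costs.} Take $x^+=x+u$ and $l=|u|+\delta|x|$, with cost-to-go $(1+\delta)|x|$. Let $V_f=\theta(1+\delta)|x|$. Given $0<\theta<1$ and $N$, choose $\delta>0$ such that $\theta(1+\delta)+N\delta<1$. Then $m(x)=\delta|x|$ is a CLF. However, every non-zero input costs more than it saves within the horizon, so MPC applies $u=0$ and the state never moves. No threshold below one exists for general convex costs.

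\subsection{The cart and spring system}

The nonlinear example of \cite{chenyan} has the following linearisation and weights:
\[
A=\begin{bmatrix}1&0.4\\-0.132&0.56\end{bmatrix},\quad
B=\begin{bmatrix}0\\0.4\end{bmatrix},\quad
Q=\diag(2,4),\quad R=1,\quad
P=\begin{bmatrix}3.5249&-0.3522\\-0.3522&1.5731\end{bmatrix}.
\]
To three decimals,
\[
\Ric(P)=\begin{bmatrix}5.605&1.168\\1.168&4.830\end{bmatrix},\quad
\Ric^2(P)=\begin{bmatrix}7.356&2.326\\2.326&6.027\end{bmatrix},\quad
P_\infty=\begin{bmatrix}10.915&4.560\\4.560&7.502\end{bmatrix}.
\]
Since $\Ric(P)\succ P$, the weight $\Ric^2(P)$ is complementary. Its coverage ratios are about $0.645$ and $0.988$, which gives $\Phi\approx0.748<\pi/4$. By Corollary \ref{c3}, this design is locally exponentially stable without any terminal constraint, both at the horizon $N=3$ used in \cite{chenyan} and at every longer one. The smaller ratio is well below $\cos^2(\pi/8)$, so the angle test succeeds here although the uniform fraction is not covered.

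\section{Conclusion}\label{sec6}

For unconstrained linear quadratic MPC, the complementary condition has a horizon-independent stability theory that needs no change to the algorithm. With positive definite time-invariant costs, a coverage angle of at most $\pi/4$ gives stability for every horizon, and the constant cannot be increased for any order or horizon. Below this threshold, the geometric mean of the covered and uncovered costs supplies a Lyapunov function and a performance bound, also for time-varying systems.

For nonlinear or constrained systems our conclusion is local. We leave open whether, for linear systems with convex constraints, a comparable horizon-independent threshold holds on the whole feasible set.

\end{document}
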